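\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,dsfont,framed,hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\one}{\mathds{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Observational entropy, projective sequences, and general coarse-grainings: sharp information-theoretic bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observational entropy was defined first for one projective measurement, then for sequences of projective measurements, and finally for arbitrary quantum instruments. Here we determine how much these extensions add in high dimension. We compare a general coarse-graining $\C$ of a $d$-dimensional system with randomly chosen sequences of $n$ projective (L\"uders) measurements on the same system, without ancillas. We ask what fraction of the information $\ln d-S_\C(\rho)$ they can guarantee for all states at once, for fixed $n$ and up to an additive term $o(\ln d)$. For $n=1$ the answer is exactly $64/(9\pi^2)\approx0.72$. For large $n$ it is $1-(1+o(1))/\sqrt n$, whether or not the sequence is adaptive. Thus no fixed number of projective measurements matches every general one. The same constants govern accessible information. In particular, for every ensemble some von Neumann measurement extracts a fraction $64/(9\pi^2)$ of it, up to $O(\ln\ln d)$, and no larger fraction can be guaranteed.
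\end{abstract}

\section{Introduction}

The meaning of ``coarse-graining'' in quantum statistical mechanics has been enlarged twice. Von Neumann's macroscopic entropy~\cite{vN} refers to a single family of orthogonal projectors. \v{S}afr\'anek, Deutsch, and Aguirre~\cite{SDA} allowed several such families to be measured one after another, and named the resulting quantity observational entropy. Arbitrary quantum instruments were admitted later~\cite{ST}. In this last setting Buscemi, Schindler, and \v{S}afr\'anek~\cite{BSS} gave an information-theoretic account of the observational entropy $S_\C(\rho)$. They quantified both how much a further measurement can lower it and how much information an earlier measurement has already destroyed.

Their analysis invites a comparison of the three definitions. How many projective coarse-grainings does an observer need in order to do as well as a general one? If the state is known, one measurement in its eigenbasis is already optimal. The question is therefore about observers who must choose their measurements before they know the state.

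Some related facts are known. General measurements can extract more information from an ensemble than projective ones~\cite{Holevo}, although not from an ensemble of two states~\cite{Jo}. Wang and Ying~\cite{WY} showed that a POVM is realized exactly by a sequence of projective measurements if and only if its elements commute with a nontrivial projector. Their protocol uses one measurement for each rank-one component. The closest quantitative result that we know of is due to Kotowski and Oszmaniec~\cite{KO}: every POVM, once depolarized to visibility $0.02$, can be simulated by a random projective measurement. It follows that a single projective coarse-graining retains at least $2\%$ of the information $\ln d-S_\C(\rho)$, up to an additive constant.

In this paper we find the optimal fraction. For every coarse-graining $\C$ we construct a random orthonormal basis $\mP$ such that, for all states $\rho$,
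\begin{equation}\label{eq:intro}
\E\,S_\mP(\rho)\le\frac{64}{9\pi^2}\,S_\C(\rho)+\Big(1-\frac{64}{9\pi^2}\Big)\ln d+O(\ln\ln d)\;.
\end{equation}
The constant cannot be increased, even if the last term is relaxed to $o(\ln d)$. With a large but fixed number $n$ of projective measurements, the optimal weight of $\ln d$ becomes $(1+o(1))/\sqrt n$. A non-adaptive sequence attains it, and adaptive sequences cannot improve on it.

The construction superposes short random lists of POVM vectors and then orthogonalizes the superpositions. The orthogonalization is that of the pretty good measurement~\cite{HW}. The number $64/(9\pi^2)$ already appears in Montanaro's analysis of that measurement on random states~\cite{Montanaro}, and in the polar rounding of Gaussian matrices by Bandeira, Kennedy, and Singer~\cite{BKS}. We borrow from the latter work the idea of keeping only the part of the rounded vector that is linear in the input. The lists serve to make an \emph{arbitrary} POVM behave like a random one, at a negligible cost in entropy. For the converse we use random states and a net argument, as is common in work on locking~\cite{HLSW}, together with an analysis of the tree of outcomes of a projective sequence.

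Section~\ref{sec:def} fixes the notation. Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}, and proves the retention inequality~\eqref{eq:intro} and its sequential version as Theorem~\ref{thm:ach}. Section~\ref{sec:acc} interprets it in terms of accessible information. The matching limits are given in Section~\ref{sec:conv} as Theorem~\ref{thm:conv}. Three technical lemmas are proved in the appendices.

\section{Definitions and notation}\label{sec:def}

The system has Hilbert space $\mathbb C^d$ with $d\ge3$. The operator, trace, and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. For a square matrix of \emph{any} size we write $\tau[X]:=\Tr[X]/d$.

A coarse-graining $\C$ is a quantum instrument with finitely many outcomes and POVM $\{\Pi_i\}$. With $p_i=\Tr[\Pi_i\rho]$ and $V_i=\Tr[\Pi_i]$, its observational entropy and the corresponding information are
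\begin{equation}
S_\C(\rho):=-\sum_ip_i\ln\frac{p_i}{V_i}\;,\qquad I_\C(\rho):=\ln d-S_\C(\rho)\in[0,\ln d]\;.
\end{equation}
Thus $I_\C(\rho)$ is the classical relative entropy of $(p_i)$ with respect to $(V_i/d)$. It cannot decrease when $\C$ is refined~\cite[Sec.~6]{BSS}. We will bound it from below with the variational inequality
\begin{equation}\label{eq:DV}
D_{\rm KL}(p\|v)\ge\sum_jp_j\ln T_j-\ln\sum_jv_jT_j\qquad(T_j>0)\;.
\end{equation}

By a \emph{projective} coarse-graining we mean a L\"uders instrument $\{P_i\bullet P_i\}_i$ on $\mathbb C^d$, where the $P_i$ are orthogonal projectors of any rank that sum to $\one$. The L\"uders rule has to be specified, because an arbitrary state update could attach an ancilla. An \emph{$n$-sequence} is a composition $\mP=\C_n\cdots\C_1$ of $n$ projective coarse-grainings. Its POVM elements are $P^{(1)}_{i_1}\cdots P^{(n)}_{i_n}\cdots P^{(1)}_{i_1}$. In an \emph{adaptive} $n$-sequence the projectors of each step may depend on the earlier outcomes. Unitary evolution between the steps can be absorbed into the projectors. A \emph{random} sequence is drawn independently of the state, and the observer is told which one was drawn.

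We use the Marchenko--Pastur theorem in the following form~\cite{MP,SB}. Call a $d\times N$ matrix $G$ \emph{Gaussian} if its entries are independent complex Gaussians with mean zero and variance $1/d$. Let $N/d\to q\in(0,\infty)$, and let $\Lambda\ge0$ be deterministic $N\times N$ matrices whose eigenvalue distributions converge weakly. Then the eigenvalue distribution of $G\Lambda G^\dag$ converges weakly almost surely. For $z\notin[0,\infty)$, the limit $g$ of $\tau[(G\Lambda G^\dag-z)^{-1}]$ satisfies
\begin{equation}\label{eq:MP}
1+zg=\lim\tau\Big[\frac{g\Lambda}{1+g\Lambda}\Big]\;.
\end{equation}

For $\Lambda=\one$ the limit law $\mu_q$ has mean $q$ and variance $q$. If $q\ge1$, it is supported in $[(\sqrt q-1)^2,\infty)$. Put
\begin{equation}
\beta(q):=\frac1q\Big(\int\sqrt\lambda\,d\mu_q\Big)^2=\lim\frac{\|G\|_1^2}{d\,\|G\|_2^2}\;.
\end{equation}
The quarter-circle law gives $\beta(1)=64/(9\pi^2)$, and transposing $G$ gives $\beta(q)=q\beta(1/q)$. For $q\ge1$ we have
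\[
1-\beta(q)\le\frac1q\int(\sqrt\lambda-\sqrt q)^2d\mu_q=\frac1q\int\frac{(\lambda-q)^2}{(\sqrt\lambda+\sqrt q)^2}\,d\mu_q\;.
\]
Therefore
\begin{equation}\label{eq:beta}
\beta(q)\ge1-(2\sqrt q-1)^{-2}\quad(q\ge1)\;,\qquad\beta(q)\ge q-q^2\quad(q\le1)\;.
\end{equation}

\section{Observational entropy's retention inequality}\label{sec:main}

We measure the power of $n$ projective coarse-grainings as follows.

\begin{definition}[Retained fraction]
Let $\gamma_n$ be the supremum of all $\gamma\in[0,1]$ for which there is a function $\omega(d)=o(\ln d)$ with the following property. For every $d$ and every coarse-graining $\C$ on $\mathbb C^d$, some random adaptive $n$-sequence $\mP$ satisfies
\[
\E\,I_\mP(\rho)\ge\gamma\,I_\C(\rho)-\omega(d)\qquad\text{for all states }\rho\;.
\]
\end{definition}

\begin{framed}
\begin{theorem}[Retained fraction]\label{thm:main}
We have $\gamma_n<1$ for every $n$, and
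\begin{equation}
\gamma_1=\frac{64}{9\pi^2}\;,\qquad\gamma_n=1-\frac{1+o(1)}{\sqrt n}\quad(n\to\infty)\;.
\end{equation}
The same statements hold if only non-adaptive sequences are allowed.
\end{theorem}
\end{framed}

\begin{remark}
Some randomness is unavoidable in the definition, since any fixed basis has $I_\mP(\rho)=0$ on the pure states that are unbiased to it. If $\rho$ is instead drawn from a known prior, one realization of $\mP$ satisfies the inequality on average over that prior.
\end{remark}

The proof is completed in Section~\ref{sec:conv}. We begin with the positive half. Let $\alpha_n:=64/(9\pi^2)$ for $n\le5$. For $n\ge6$ let
\begin{equation}\label{eq:alpha}
\alpha_n:=\beta(c)+(1-c)^2\beta(q)\;,\qquad c:=\frac1{2\sqrt n}\;,\qquad q:=(n-1)c\ge1\;.
\end{equation}
By~\eqref{eq:beta},
\begin{equation}\label{eq:alpha-asym}
\alpha_n\ge1-c-c^2-(2\sqrt q-1)^{-2}=1-n^{-1/2}-O(n^{-3/4})\;.
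\end{equation}

\begin{framed}
\begin{theorem}[Retention inequality]\label{thm:ach}
For every $n$ and every coarse-graining $\C$ on $\mathbb C^d$ there is a random non-adaptive $n$-sequence such that, for all states $\rho$,
\begin{equation}
\E\,S_{\C_n\cdots\C_1}(\rho)\le\alpha_nS_\C(\rho)+(1-\alpha_n)\ln d+O_n(\ln\ln d)\;.
\end{equation}
The implied constant depends only on $n$.
\end{theorem}
\end{framed}

\begin{remark}
The rate $1/\sqrt n$ comes from a trade-off. The first measurement frees $cd$ dimensions, which later serve as an ancilla, and this costs a fraction $c$ of the information. Each later measurement can then realize $cd$ rank-one POVM elements. Approximating $\C$ with only $ncd$ elements costs a further fraction of about $1/(4nc)$. The minimum of $c+1/(4nc)$ is $1/\sqrt n$.
\end{remark}

To set up the construction, refine $\C$ so that every $\Pi_i$ has rank one. Choose $i$ with probability $V_i/d$, and let $\psi$ be a unit vector spanning the range of $\Pi_i$, multiplied by a fair random sign. With $\ell_\rho(\psi):=d\langle\psi,\rho\psi\rangle\in[0,d]$ we have
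\begin{equation}\label{eq:ell}
\E\,\psi\psi^\dag=\one/d\;,\qquad\E\,\ell_\rho=1\;,\qquad\E\,\ell_\rho\ln\ell_\rho=I_\C(\rho)\;.
\end{equation}
Let $K:=\lceil\ln^{12}d\rceil$. A \emph{list} $\xi=(\psi_1,\dots,\psi_K)$ consists of independent copies of $\psi$. Its \emph{superposition} is $x:=K^{-1/2}\sum_k\psi_k$. For random vectors we use the norm
\[
\|y\|_*:=\sup_{\|a\|=1}\big(d\,\E|\langle a,y\rangle|^2\big)^{1/2}\;.
\]
It does not increase under conditional expectation, and $\|x\|_*=1$.

\begin{lemma}[Orthogonalization]\label{lem:orth}
Fix $q\in(0,\frac12]\cup[1,\infty)$. Let $m=qd+O(1)$, with $m\le d/2$ if $q\le\frac12$ and $m\ge d$ if $q\ge1$. Let $\xi_1,\dots,\xi_m$ be independent lists with superpositions $x_j$. For large $d$ there is a random $d\times m$ matrix $W$ whose columns satisfy
\[
\big\|\E[w_j|\xi_j]-\sqrt{\beta(q)/q}\;x_j\big\|_*=O(1/\ln d)\;.
\]
If $q\ge1$, then $WW^\dag=\one$. If $q\le\frac12$, then $W^\dag W=\one$ and $\|\E\,WW^\dag-q\one\|=O(1/\ln d)$. The implied constants do not depend on $\C$.
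\end{lemma}

The proof is in Appendix~\ref{app:orth}. The next lemma is a block version of the protocol of Wang and Ying~\cite{WY}.

\begin{lemma}[Realization by a sequence]\label{lem:peel}
Let $\{w_jw_j^\dag\}_{j=1}^{nr}$ be a POVM on $\mathbb C^d$ in which $w_1,\dots,w_r$ are orthonormal. Then some non-adaptive $n$-sequence is a refinement of it.
\end{lemma}

\begin{proof}
Put $E_l:=\sum_{j>lr}w_jw_j^\dag$. Then $E_1$ is a projector of rank $d-r$, and $E_l\le E_1$ for $l\ge1$. Starting from $Y_0=\one$, we construct operators $Y_l$ with $Y_l^\dag Y_l=E_l$. Define $Z_l:\mathbb C^d\to\mathbb C^r\oplus\ran E_1$ by
\[
Z_lv:=\big(\langle w_j,v\rangle\big)_{(l-1)r<j\le lr}\oplus E_l^{1/2}v\;.
\]
The target space has dimension $d$, and $Z_l^\dag Z_l=E_{l-1}=Y_{l-1}^\dag Y_{l-1}$. Hence $Z_l=U_lY_{l-1}$ for a unitary $U_l$. Let $\C_l$ consist of the pull-backs under $U_l$ of the $r$ coordinate projectors of $\mathbb C^r$ and of the projector onto $\ran E_1$. Call the last of these pull-backs $P_l$, and set $Y_l:=P_lY_{l-1}$. Then $Y_l^\dag Y_l=E_l$.

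Now measure $\C_n\cdots\C_1$ and report the first step $l$ at which one of the $r$ coordinate outcomes occurs, together with that outcome $k$. The report $(l,k)$ has POVM element $w_jw_j^\dag$ with $j=(l-1)r+k$. The event that there is no report has POVM element $E_n=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
We may assume that $d$ is large, since the last term covers the remaining dimensions. For $n\le5$, apply Lemma~\ref{lem:orth} with $m=d$. Measure in the orthonormal basis $\{w_j\}$, and let the other steps be trivial.

For $n\ge6$, take $c$ and $q$ from~\eqref{eq:alpha} and put $r:=\lceil cd\rceil$. Apply the lemma twice, independently, to obtain $W'$ with $r$ columns and $W''$ with $(n-1)r$ columns. Let the $w_j$ be the columns of $W'$ followed by those of $(\one-W'W'^\dag)W''$. They define a POVM, which is refined by an $n$-sequence according to Lemma~\ref{lem:peel}. By independence, the conditional mean of a column of the second block is $\E[\one-W'W'^\dag]$ times that of the corresponding column of $W''$.

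In both cases we have a sequence $\mP$ that refines a POVM $\{w_jw_j^\dag\}$ with $O_n(d)$ elements. Each $j$ carries a list $\xi_j$, and
\[
\E[w_j|\xi_j]=a_jx_j+e_j\;,\qquad\|e_j\|_*=O_n(1/\ln d)\;,\qquad\frac1d\sum_ja_j^2\ge\alpha_n\;,
\]
with constants $0\le a_j=O_n(1)$. By convexity,
\[
\E\big[\langle w_j,\rho w_j\rangle\big|\xi_j\big]\ge a_j^2\langle x_j,\rho x_j\rangle-2a_j|\langle x_j,\rho e_j\rangle|\;.
\]
The Cauchy--Schwarz inequality gives $\E|\langle x_j,\rho e_j\rangle|\le\|e_j\|_*/d$.

Let $f$ be a function of the list, with values in $[0,\ln(1+d)]$, that is invariant under permutations and sign changes of the entries. Averaging over the signs gives $d\,\E[\langle x,\rho x\rangle f(\xi)]=\E[\ell_\rho(\psi_1)f(\xi)]$. We conclude that
\begin{equation}\label{eq:key}
\E\sum_j\langle w_j,\rho w_j\rangle f(\xi_j)\ge\alpha_n\,\E[\ell_\rho(\psi_1)f(\xi)]-O_n(1)\;.
\end{equation}

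Write $\bar\ell_\rho(\xi):=K^{-1}\sum_k\ell_\rho(\psi_k)$, and apply~\eqref{eq:DV} with $T_j=1+\bar\ell_\rho(\xi_j)$ and $v_j=\|w_j\|^2/d\le1/d$. Since $\E\sum_jv_jT_j=O_n(1)$, Jensen's inequality and~\eqref{eq:key} give
\[
\E\,I_\mP(\rho)\ge\alpha_n\,\E\Big[\ell_\rho(\psi_1)\ln\frac{\ell_\rho(\psi_1)}K\Big]-O_n(1)=\alpha_n\big(I_\C(\rho)-\ln K\big)-O_n(1)\;.
\]
As $\ln K=O(\ln\ln d)$, this is the claim.
\end{proof}

\begin{remark}
The sequence does not simulate the outcome of $\C$, since it returns only a list of $K$ candidates. This may cost a factor $K$ in the probability of guessing the outcome, but it costs just $\ln K$ in entropy. Sampling alone, with $K=1$, would not suffice: if $\C$ is a basis measurement, $d$ independent samples miss a fraction $1/e$ of the space.
\end{remark}

\section{Interpretation in terms of accessible information}\label{sec:acc}

Consider a finite ensemble $\mE=\{\pi_y,\rho_y\}$ with average state $\bar\rho$. The mutual information between the label $y$ and the outcome of $\C$ is a difference of observational entropies,
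\begin{equation}\label{eq:MI}
I(\mE:\C)=S_\C(\bar\rho)-\sum_y\pi_yS_\C(\rho_y)\;.
\end{equation}
Its supremum over $\C$ is the accessible information $I_{\rm acc}(\mE)$. When $\bar\rho=\one/d$, Theorem~\ref{thm:ach} is directly a statement about~\eqref{eq:MI}. In fact no condition on $\bar\rho$ is needed.

\begin{framed}
\begin{theorem}[Accessible information]\label{thm:acc}
For every $n$ and every finite ensemble $\mE$ on $\mathbb C^d$ there is a non-adaptive $n$-sequence $\mP$ with
\begin{equation}
I(\mE:\mP)\ge\alpha_nI_{\rm acc}(\mE)-O_n(\ln\ln d)\;.
\end{equation}
The implied constant depends only on $n$.
\end{theorem}
\end{framed}

\begin{proof}
Choose a rank-one $\C$ with $I(\mE:\C)\ge I_{\rm acc}(\mE)-1$, and use the random sequence constructed above. Abbreviate $\ell_y:=\ell_{\rho_y}$ and $\ell:=\ell_{\bar\rho}$, so that $I(\mE:\C)=\sum_y\pi_y\E[\ell_y\ln(\ell_y/\ell)]$. Put
\[
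T_y(\xi):=1+\frac{\bar\ell_y(\xi)}{1+\bar\ell(\xi)}\in[1,1+d]\;.
\]
For every list we have $\sum_y\pi_yT_y(\xi)\le2$. Apply~\eqref{eq:DV} to the joint law of $(y,j)$ and the product of its marginals, with test function $T_y(\xi_j)$. Together with~\eqref{eq:key} this gives
\begin{align*}
\E\,I(\mE:\mP)&\ge\alpha_n\sum_y\pi_y\,\E\Big[\ell_y(\psi_1)\ln\frac{\ell_y(\psi_1)}{K(1+\bar\ell)}\Big]-O_n(1)\\
&=\alpha_n\Big(I(\mE:\C)-\ln K-\E\Big[\ell(\psi_1)\ln\frac{1+\bar\ell}{\ell(\psi_1)}\Big]\Big)-O_n(1)\;.
\end{align*}
By Jensen's inequality the last expectation is at most $\ln\E[1+\bar\ell]=\ln2$. Some realization of $\mP$ does at least as well as the average.
\end{proof}

\section{Limits on sequential projective measurements}\label{sec:conv}

We now show that a single family of ensembles defeats all projective sequences, including adaptive ones.

\begin{framed}
\begin{theorem}[Converse]\label{thm:conv}
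There are constants $\alpha_n^*<1$, with
\[
\alpha_1^*=\frac{64}{9\pi^2}\;,\qquad\alpha_n^*\le1-n^{-1/2}+O(n^{-7/12})\;,
\]
for which the following holds. Fix an integer $A\ge1$. In each dimension $d$ there are $N=Ad$ pure states $\phi_y$ and a coarse-graining $\C$ such that, for every fixed $n$ and as $d\to\infty$,
\begin{align}
\frac1N\sum_yI_\C(\phi_y)&\ge\Big(\frac1{(1+\sqrt A)^2}-o(1)\Big)\ln d\;,\label{eq:conv1}\\
\sup_\mP\frac1N\sum_yI_\mP(\phi_y)&\le\Big(\frac{\alpha_n^*}A+o(1)\Big)\ln d\;.\label{eq:conv2}
\end{align}
The supremum runs over all adaptive $n$-sequences. The same bounds hold for $I(\mE:\C)$ and $\sup_\mP I(\mE:\mP)$, where $\mE$ is the uniform ensemble of the $\phi_y$.
\end{theorem}
\end{framed}

The states are the normalized columns of a Gaussian matrix. A measurement tailored to them has of order $d^2$ free parameters, which is too many for a union bound. However, only a sparse part of its overlaps with the states carries extensive information, and sparse data can be handled uniformly.

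Let $k:=\lceil d/\ln^3d\rceil$, and call $h\in\mathbb C^N$ \emph{sparse} if it has at most $k$ nonzero coordinates. Let $\mathcal L$ be the set of finite sums $\Lambda=\sum_jh_jh_j^\dag$ with all $h_j$ sparse and $\tau[\Lambda]\le2$.

\begin{lemma}[Uniform Marchenko--Pastur law]\label{lem:unif}
For fixed $A$ there is a sequence of $d\times Ad$ matrices $G$ with the following properties. Here $F:=G\Lambda G^\dag$, and the terms $o(1)$ are uniform over sparse $h$ and over $\Lambda\in\mathcal L$.
\begin{enumerate}
\item[(a)] $\|G\|\le1+\sqrt A+o(1)$ and $\|Gh\|^2=(1+o(1))\|h\|^2$.
\item[(b)] If $\rank\Lambda\le d$, then $\tau[\sqrt F]\le\frac8{3\pi}\sqrt{\tau[\Lambda]}+o(1)$.
\item[(c)] For fixed $z\notin[0,\infty)$, the number $g:=\tau[(F-z)^{-1}]$ satisfies $1+zg=\tau\big[\frac{g\Lambda}{1+g\Lambda}\big]+o(1)$.
\item[(d)] There is an absolute constant $C_0$ such that, for fixed $\kappa\in(0,1]$ and uniformly over projectors $Q$,
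\[
\tau[QF]\ge\big(\tau[\min(\Lambda,\kappa)]-C_0\sqrt\kappa\big)\tau[Q]-o(1)\;.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:unif}. Fix such a sequence $G$. Given an adaptive sequence, refine its last step to rank one, so that its nonzero POVM elements take the form $w_jw_j^\dag$. Let $h_j$ be the vector obtained from $G^\dag w_j$ by keeping only its $k$ coordinates of largest modulus. Define the \emph{score} of the refined sequence as
\begin{equation}\label{eq:score}
s:=\frac1d\sum_j\|h_j\|^2=\frac1d\sum_j\langle w_j,Gh_j\rangle\;.
\end{equation}
By (a) and the identity $\|h_j\|^2=\langle w_j,Gh_j\rangle$, we have $\|h_j\|\le(1+o(1))\|w_j\|$. Hence $s\le1+o(1)$, and $\Lambda:=\sum_jh_jh_j^\dag$ belongs to $\mathcal L$ for large $d$.

\begin{lemma}[Score of a sequence]\label{lem:score}
There are absolute constants $n_0$ and $C_1$ such that, for every fixed $A$ and every fixed $n\ge n_0$, the scores of adaptive $n$-sequences satisfy
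\[
\limsup_{d\to\infty}\ \sup\,s\le1-n^{-1/2}+C_1n^{-7/12}<1\;.
\]
\end{lemma}

The proof, in Appendix~\ref{app:score}, shows that every sequence must pay both of the costs described after Theorem~\ref{thm:ach}.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $v_y$ be the columns of $G$, and put $\phi_y:=v_y/\|v_y\|$. By (a), $\|v_y\|=1+o(1)$ uniformly in $y$. Let $\C$ have the POVM elements $v_yv_y^\dag/\|G\|^2$ together with $\one-GG^\dag/\|G\|^2$. On the state $\phi_y$, the outcome $y$ has probability $p=\|v_y\|^2/\|G\|^2$ and volume at most one. Merging all other outcomes gives $I_\C(\phi_y)\ge p\ln d-\ln2$, which proves~\eqref{eq:conv1}.

For a refined sequence we have
\[
I_\mP(\phi_y)=\sum_j|\langle w_j,\phi_y\rangle|^2\ln\frac{d\,|\langle w_j,\phi_y\rangle|^2}{\|w_j\|^2}\;.
\]
The logarithm is always at most $\ln d$. If $y$ is not one of the coordinates kept in $h_j$, then $|\langle w_j,v_y\rangle|^2\le\|G\|^2\|w_j\|^2/k$, so the logarithm is at most $O(\ln\ln d)$. Therefore
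\[
\frac1N\sum_yI_\mP(\phi_y)\le\Big(\frac sA+o(1)\Big)\ln d\;.
\]

For $n=1$ the $w_j$ form an orthonormal basis, so $\rank\Lambda\le d$. By~\eqref{eq:score} and (b),
\[
s\le\tau[\sqrt F]\le\frac8{3\pi}\sqrt s+o(1)\;,
\]
that is, $s\le64/(9\pi^2)+o(1)$. For $n\ge n_0$ let $\alpha_n^*$ be the bound in Lemma~\ref{lem:score}. For $1<n<n_0$ let $\alpha_n^*:=\alpha_{n_0}^*$, since a sequence can be padded with trivial steps. This proves~\eqref{eq:conv2}.

Finally, by~\eqref{eq:MI}, the mutual information of any coarse-graining differs from its average information by its information on $\bar\rho$. This is at most $\ln(d\|\bar\rho\|)=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:ach} gives $\gamma_n\ge\alpha_n$ with non-adaptive sequences. Conversely, suppose that $\gamma$ has the property in the definition of $\gamma_n$. Averaging over the states of Theorem~\ref{thm:conv} gives $\gamma/(1+\sqrt A)^2\le\alpha_n^*/A$. Letting $A\to\infty$ yields $\gamma_n\le\alpha_n^*$. The claims now follow from~\eqref{eq:alpha-asym} and the bounds on $\alpha_n^*$.
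\end{proof}

The same argument shows that $\alpha_n$ in Theorem~\ref{thm:acc} cannot be replaced by any number above $\alpha_n^*$, even with adaptive sequences and an error $o(\ln d)$. Choosing $A$ so that $A/(1+\sqrt A)^2>\alpha_n^*$ also gives an extensive separation.

\begin{corollary}
For every $n$ there is $\delta_n>0$ with the following property. In all large dimensions there are a coarse-graining $\C$ and a finite set of pure states on which the average of $S_\mP-S_\C$ is at least $\delta_n\ln d$, for every adaptive $n$-sequence $\mP$.
\end{corollary}

\section{Conclusion}

Both extensions of von Neumann's definition change the observational entropy at leading order, when the measurement has to be chosen before the state is known. In high dimension a single projective coarse-graining can be guaranteed exactly a fraction $64/(9\pi^2)$ of the information of a general one. Long projective sequences close the gap, but only at the rate $1/\sqrt n$, and adaptivity does not change even the constant in this rate.

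We have not determined $\gamma_n$ exactly for any individual $n\ge2$, and we do not know whether the term $\ln\ln d$ can be replaced by a constant. It would also be interesting to know whether an extensive separation persists on families of states for which $S_\C(\rho)-S(\rho)$ stays bounded, which is the regime singled out by the recovery inequality of~\cite{BSS}.

\appendix

\section{Proof of Lemma~\ref{lem:orth}}\label{app:orth}

We follow the leave-one-out method for matrices with independent columns~\cite{SB,BZ}, keeping track of errors in operator norm. Assume that $d$ is so large that $K^2\le d$.

\paragraph{Quadratic forms.}
We first show that, for every deterministic matrix $0\le B\le\one$,
\begin{equation}\label{eq:quad}
\big\|(x^\dag Bx-\tau[B])\,x\big\|_*^2\le6/K\;.
\end{equation}
Write $x^\dag Bx-\tau[B]=D_1+D_2$, where
\[
D_1:=\frac1K\sum_k\big(\psi_k^\dag B\psi_k-\tau[B]\big)\;,\qquad D_2:=\frac2K\sum_{k<l}\operatorname{Re}\psi_k^\dag B\psi_l\;.
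\]
Fix a unit vector $a$. The term $D_1$ does not depend on the signs, and $\E[D_1^2|\psi_1]\le1/K$. Hence
\[
d\,\E\big[|\langle a,x\rangle|^2D_1^2\big]=d\,\E\big[|\langle a,\psi_1\rangle|^2D_1^2\big]\le1/K\;.
\]
Given $\psi_1$, the terms of the sum in $D_2$ are orthogonal because of the random signs. Each has second moment at most $1/d$, so $\E[D_2^2|\psi_1]\le2/d$. Since $|\langle a,x\rangle|^2\le\sum_k|\langle a,\psi_k\rangle|^2$, exchangeability gives
\[
d\,\E\big[|\langle a,x\rangle|^2D_2^2\big]\le2K/d\le2/K\;.
\]
The triangle inequality now yields~\eqref{eq:quad}.

\paragraph{Resolvents.}
Let $X$ be the matrix with columns $x_j$. For $t>0$ put
\[
R:=(XX^\dag+t)^{-1}\;,\qquad R_1:=(XX^\dag-x_1x_1^\dag+t)^{-1}\;,\qquad\bar g:=\E\,\tau[R_1]\;.
\]
Also put $\delta:=K^{-1/2}(t^{-1}+t^{-2})$. All implied constants below are independent of $t$.

Changing one column changes $\Tr[R_1]$ by at most $2/t$. The Efron--Stein inequality therefore gives $\operatorname{Var}\tau[R_1]=O(1/(dt^2))$. Let $\zeta:=x_1^\dag R_1x_1-\bar g$. Conditioning on $R_1$ and applying~\eqref{eq:quad} to $B=tR_1$, we obtain $\|\zeta R_1x_1\|_*=O(\delta)$. By the Sherman--Morrison formula,
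\begin{equation}\label{eq:SM}
Rx_1=\frac{R_1x_1}{1+\bar g+\zeta}=\frac{R_1x_1}{1+\bar g}+e\;,\qquad\|e\|_*=O(\delta)\;,
\end{equation}
because both denominators are at least one. Moreover,
\[
0\le\E R_1-\E R\le\E[R_1x_1x_1^\dag R_1]\le\one/(dt^2)\;.
\]
Insert these estimates into the identity $\one-t\,\E R=m\,\E[Rx_1x_1^\dag]$, and use $d\|\E\,ex_1^\dag\|\le\|e\|_*$. The result is
\[
\Big(t+\frac q{1+\bar g}\Big)\E R_1=\one+O(\delta)
\]
in operator norm.

By~\eqref{eq:MP}, the number $g:=\int(\lambda+t)^{-1}d\mu_q$ solves $tg+qg/(1+g)=1$. The left side of this equation has derivative at least $t$ for $g\ge0$. Taking the normalized trace of the last display thus gives $\bar g=g+O(\delta/t)$, and then $\E R_1=g\one+O(\delta/t)$. Together with~\eqref{eq:SM} this shows that
\begin{equation}\label{eq:res}
\Big\|\E[Rx_1|\xi_1]-\frac{x_1}q\int\frac\lambda{\lambda+t}\,d\mu_q\Big\|_*=O\big(K^{-1/2}(t^{-1}+t^{-3})\big)\;.
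\end{equation}

\paragraph{Construction of $W$.}
Let $\sigma:=K^{-1/6}$, and consider the contraction
\[
\widetilde W:=(XX^\dag+\sigma)^{-1/2}X=\frac1\pi\int_\sigma^\infty R(t)X\,\frac{dt}{\sqrt{t-\sigma}}\;.
\]
Integrating~\eqref{eq:res}, we find that its columns satisfy
\[
\Big\|\E[\widetilde w_j|\xi_j]-\frac{x_j}q\int\frac\lambda{\sqrt{\lambda+\sigma}}\,d\mu_q\Big\|_*=O(K^{-1/2}\sigma^{-5/2})=O(K^{-1/12})\;.
\]
Since $0\le\sqrt\lambda-\lambda/\sqrt{\lambda+\sigma}\le\sqrt\sigma$, the coefficient of $x_j$ is $\sqrt{\beta(q)/q}+O(K^{-1/12})$. Recall that $K^{-1/12}\le1/\ln d$. It remains to find $W$ with $\E[W|\xi_1,\dots,\xi_m]=\widetilde W$ and the other stated properties.

If $m\ge d$, take a singular value decomposition $\widetilde W=U\operatorname{diag}(\cos\theta_i)V^\dag$, where $U$ is unitary and $V$ is an $m\times d$ isometry. Set $W:=U\operatorname{diag}(e^{\pm i\theta_i})V^\dag$ with a fair random sign. Then $WW^\dag=\one$.

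If $m\le d/2$, let $Z$ be a Haar-random isometry from $\mathbb C^m$ into $(\ran X)^\perp$, which has dimension at least $d/2$. Set $W:=\widetilde W+Z(\one-\widetilde W^\dag\widetilde W)^{1/2}$. Then $W^\dag W=\one$, and averaging over $Z$ gives
\[
0\le\E\,WW^\dag-\E\,\widetilde W\widetilde W^\dag\le2\big(m/d-\E\,\tau[\widetilde W\widetilde W^\dag]\big)\one\;.
\]
The resolvent estimates at $t=\sigma$ give
\[
\E\,\widetilde W\widetilde W^\dag=\one-\sigma\,\E R(\sigma)=\frac{qg}{1+g}\one+O(K^{-1/6})\;.
\]
Finally, $\sigma g\ge1-q\ge\frac12$, so $qg/(1+g)=q-O(\sigma)$. Hence $\|\E\,WW^\dag-q\one\|=O(K^{-1/6})$. \qed

\section{Proof of Lemma~\ref{lem:unif}}\label{app:unif}

We show that Gaussian matrices have all four properties almost surely. Property (a) combines the standard bound on their norm~\cite{BS} with their restricted isometry property~\cite{Ver}. The latter applies because $k\ln(N/k)=o(d)$.

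Both here and in the next appendix we use Mirsky's inequality~\cite{Bhatia}. It states that, for $p=1,2$, the $\ell^p$ distance between the ordered singular values of two matrices $X,X'$ is at most $\|X-X'\|_p$.

\paragraph{Uniform concentration.}
For a $1$-Lipschitz function $f$ on $[0,\infty)$, let $\Phi(G,\Lambda):=\tau[f(\sqrt{G\Lambda G^\dag})]$. By Mirsky's inequality,
\[
|\Phi(G,\Lambda)-\Phi(G',\Lambda')|\le d^{-1}\|G\sqrt\Lambda-G'\sqrt{\Lambda'}\|_1\;.
\]
For fixed $\Lambda\in\mathcal L$, the function $\Phi$ is therefore $\sqrt{2/d}$-Lipschitz in $G$ for the Hilbert--Schmidt norm. Gaussian concentration gives
\[
\Pr\{|\Phi-\E\Phi|>\eta\}\le2e^{-d^2\eta^2/2}\;.
\]
The Powers--St{\o}rmer inequality $\|\sqrt\Lambda-\sqrt{\Lambda'}\|_2^2\le\|\Lambda-\Lambda'\|_1$, with $\|G\|_2=O(\sqrt d)$, shows that $\Phi$ and $\E\Phi$ change by $o(1)$ when $\Lambda$ changes by $o(d)$ in trace norm.

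We build a net by Maurey's sampling argument~\cite{Ver}. Given $\Lambda=\sum_jh_jh_j^\dag\in\mathcal L$, sample $p:=\lceil d\ln d\rceil$ indices independently with probabilities proportional to $\|h_j\|^2$. Let $\Lambda'$ be $\Tr[\Lambda]$ times the average of the projectors onto the sampled $h_j$. Then $\E\|\Lambda-\Lambda'\|_2^2\le4d^2/p$, so some sample has
\[
\|\Lambda-\Lambda'\|_1\le2d\sqrt{N/p}=o(d)\;.
\]
The matrix $\Lambda'$ is $2d/p$ times a sum of $p$ terms $hh^\dag$, with $h$ sparse and $\|h\|\le1$. Round each $h$ to a $(1/d)$-net of such vectors. This yields an $o(d)$-net of $\mathcal L$ with $\exp(O(pk\ln d))=\exp(o(d^2))$ elements.

A union bound and the Borel--Cantelli lemma now give, almost surely,
\begin{equation}\label{eq:unif}
\sup_{\Lambda\in\mathcal L}|\Phi(G,\Lambda)-\E\Phi(\cdot,\Lambda)|\to0\;.
\end{equation}
We may require this simultaneously for $f(x)=x$ and for a countable set of Lipschitz functions that is dense in $C_0[0,\infty)$. It then holds for all $f\in C_0[0,\infty)$, uniformly on compact sets of such functions. It therefore remains to estimate expectations for deterministic $\Lambda$.

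\paragraph{Property (b).}
By unitary invariance we may take $G$ to be $d\times d$ and $\Lambda$ diagonal. The function $\Lambda\mapsto\E\,\tau[\sqrt{G\Lambda G^\dag}]$ is concave and invariant under permutations of the diagonal. At fixed trace it is thus largest at $\Lambda=\tau[\Lambda]\one$, where it equals $(\frac8{3\pi}+o(1))\sqrt{\tau[\Lambda]}$.

\paragraph{Property (c).}
Suppose that it fails along some sequence of matrices $\Lambda\in\mathcal L$. Their eigenvalue distributions are tight, because $\tau[\Lambda]\le2$, so they converge along a subsequence. There~\eqref{eq:unif} and~\eqref{eq:MP} give a contradiction.

\paragraph{Property (d).}
Let $\widetilde\Lambda:=\min(\Lambda,\kappa)$, with eigenvalues $\lambda_i$. For a unit vector $v$, the number $v^\dag G\widetilde\Lambda G^\dag v$ is distributed as $d^{-1}\sum_i\lambda_i\chi_i$, where the $\chi_i$ are independent exponential variables of mean one. Here $\lambda_i\le\kappa$ and $\sum_i\lambda_i^2\le2\kappa d$. Bernstein's inequality and a $\frac14$-net of the unit sphere~\cite{Ver} give an absolute constant $C_0$ such that
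\[
\|G\widetilde\Lambda G^\dag-\tau[\widetilde\Lambda]\one\|\le C_0\sqrt\kappa
\]
with probability at least $1-2e^{-d}$. Put $a:=\tau[\widetilde\Lambda]-C_0\sqrt\kappa\le2$. Since $\Lambda\ge\widetilde\Lambda$, we obtain $\E\,\tau[(a-G\Lambda G^\dag)_+]\to0$ uniformly. By~\eqref{eq:unif}, $\tau[(a-F)_+]\to0$ uniformly as well. The claim follows from $F\ge a-(a-F)_+$. \qed

\section{Proof of Lemma~\ref{lem:score}}\label{app:score}

In this appendix all implied constants are absolute. Let $\eps=\sigma^6$, with $\sigma>0$ smaller than a suitable absolute constant. Suppose that, along a sequence of dimensions, there are adaptive $n$-sequences whose scores converge to a limit $s\ge1-\eps$. We will show that
\begin{equation}\label{eq:goal}
\eps\sqrt n\ge1-C\sigma
\end{equation}
for an absolute constant $C$. This proves the lemma, because~\eqref{eq:goal} fails for $\eps=(1-2Cn^{-1/12})/\sqrt n$ when $n$ is large.

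The argument involves only finitely many bounded quantities. Passing to subsequences, we assume that they all converge, and we denote the limits by the same symbols. This removes the terms $o(1)$ from Lemma~\ref{lem:unif}.

Put $x_j:=Gh_j$, and let $W$ and $X$ have columns $w_j$ and $x_j$, so that $WW^\dag=\one$. For a set $J$ of outcomes write
\[
E_J:=\sum_{j\in J}w_jw_j^\dag\;,\quad\Lambda_J:=\sum_{j\in J}h_jh_j^\dag\;,\quad F_J:=G\Lambda_JG^\dag\;,\quad e_J:=\frac1d\sum_{j\in J}\|w_j-x_j\|^2\;.
\]
We omit the subscript for the set of all outcomes. By~\eqref{eq:score} and (a), we have $\tau[F]=\tau[\Lambda]=s\le1$ and $e=1-s\le\eps$.

\paragraph{Step 1: large eigenvalues of $\Lambda$ carry little weight.}
Mirsky's inequality gives $\tau[(1-\sqrt F)^2]\le\eps$. For $\lambda\ge0$,
\[
\frac1{1+\lambda}=\frac12-\frac{\lambda-1}4+\frac{(\lambda-1)^2}{4(1+\lambda)}\le\frac12-\frac{\lambda-1}4+\frac{(\sqrt\lambda-1)^2}2\;.
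\]
Hence $g:=\tau[(F+1)^{-1}]\le\frac12+\frac34\eps$, while $g\ge\frac12$ by convexity. Property (c) at $z=-1$ yields
\[
\tau\Big[\frac\Lambda{1+\Lambda/2}\Big]\ge\tau\Big[\frac\Lambda{1+g\Lambda}\Big]=\frac1g-1\ge1-3\eps\;.
\]
Subtracting this from $\tau[\Lambda]\le1$ gives $\tau[\Lambda^2/(2+\Lambda)]\le3\eps$. Thus
\begin{equation}\label{eq:tail}
\tau[\Lambda\,\one_{\Lambda>b}]\le9\eps/b\qquad(0<b\le1)\;.
\end{equation}
Since $\Lambda_J\le\Lambda$, it follows that $\tau[(\Lambda_J-\sigma^4)_+]\le9\sigma^2$. Put $\eta:=(9+C_0)\sigma^2$. Property (d) with $\kappa=\sigma^4$ shows that, for every set $J$ and every projector $Q$,
\begin{equation}\label{eq:edge}
\tau[QF_J]\ge(\tau[\Lambda_J]-\eta)\,\tau[Q]\;.
\end{equation}

\paragraph{Step 2: sets of small rank.}
Suppose that $\rank E_J\le rd$ with $r\le\frac12$. We claim that
\begin{equation}\label{eq:small}
\tau[\Lambda_J]\le2\eta\;,\qquad\tau[\min(\Lambda_J,\theta)]\le(1+\sigma)\theta r+6e_J/\sigma\quad(\theta\ge0)\;.
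\end{equation}
Let $Q$ project onto the kernel of $E_J$. Then $Qw_j=0$ for $j\in J$, so $\tau[QF_J]\le e_J\le\eps$. The first claim follows from~\eqref{eq:edge} and $\tau[Q]\ge\frac12$.

For the second claim we may assume $r,e_J>0$, since both are used only as upper bounds. Put $t:=e_J/(\sigma r)$ and $g:=\tau[(F_J+t)^{-1}]$. Splitting the trace along $\one-Q$ and $Q$ gives
\[
1-tg=\tau\Big[\frac{F_J}{F_J+t}\Big]\le r+\frac{e_J}t=(1+\sigma)r\le\frac34\;.
\]
In particular $1/g\le4t$. Property (c) at $z=-t$ now gives
\[
\tau\Big[\frac{\Lambda_J}{\Lambda_J+4t}\Big]\le\tau\Big[\frac{\Lambda_J}{\Lambda_J+1/g}\Big]=1-tg\le(1+\sigma)r\;.
\]
The claim follows from $\min(\lambda,\theta)\le(\theta+4t)\lambda/(\lambda+4t)$.

\paragraph{Step 3: the cost of freeing dimensions.}
Arrange the partial outcomes $(i_1,\dots,i_l)$ in a tree, and attach to each node its POVM element. The element of a node is the sum of those of its children. The rank of a child is at most that of the projector just measured, so \emph{the ranks of the children of any node sum to at most $d$}. This is the only property of projective sequences that we need.

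The nodes of rank greater than $d/2$ therefore form a path $\nu_0,\dots,\nu_L$ from the root. We have $L\le n-1$, because the leaves have rank at most one. Let $Q_l$ project onto the support of the element at $\nu_l$, and put $c_l:=1-\tau[Q_l]$. The $Q_l$ decrease, and $c_0=0$.

Let $J_l$ be the set of leaves that lie below $\nu_l$ but not below $\nu_{l+1}$, where $J_L$ contains all leaves below $\nu_L$. Write
\[
\Delta_l:=\tau[\Lambda_{J_l}]\;,\qquad M_l:=\Delta_l+\dots+\Delta_L\;.
\]
For $l<L$ we have $\rank E_{J_l}\le c_{l+1}d$ and $c_{l+1}\le\frac12$. The children of $\nu_L$ can be divided into three groups, each of total rank at most $d/2$: take a longest initial segment with this property, the next child, and the rest. Hence~\eqref{eq:small} gives $\Delta_l\le6\eta$ for all $l$.

Let $T$ be the last index with $M_T\ge\sigma$. It exists because $M_0=s$. Then $M_T\le\sigma+6\eta$, and so
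\begin{equation}\label{eq:mass}
\sum_{l<T}\Delta_l\ge1-O(\sigma)\;.
\end{equation}
Split the error as $e=\eps_1+\eps_2$, where
\[
\eps_1:=\frac1d\|(\one-Q_T)(W-X)\|_2^2\;,\qquad\eps_2:=\frac1d\|Q_T(W-X)\|_2^2\;.
\]
The projector $\one-Q_T$ is the orthogonal sum of the $Q_{l-1}-Q_l$ for $1\le l\le T$. The $l$-th of these annihilates $w_j$ for every leaf $j$ below $\nu_l$. Applying~\eqref{eq:edge} to that set of leaves gives
\[
\eps_1\ge\sum_{l=1}^T(c_l-c_{l-1})(M_l-\eta)\ge(1-O(\sigma))\sum_{l=1}^T(c_l-c_{l-1})M_{l-1}\;.
\]
Here we used $M_l-\eta\ge M_{l-1}-7\eta$ and $M_{l-1}\ge\sigma$. The last sum is at least $\sigma c_T$. By exchanging the order of summation, it is also at least $\sum_{l<T}c_{l+1}\Delta_l$. Therefore
\begin{equation}\label{eq:cost1}
c_T=O(\sigma^5)\;,\qquad\sum_{l<T}c_{l+1}\Delta_l\le\eps_1+O(\sigma^7)\;.
\end{equation}

\paragraph{Step 4: the cost of orthogonalization.}
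Let $b:=\sigma^2$, and put
\[
\chi(\lambda):=\frac{(\lambda-1)^2}{(\lambda-1)^2+b^2}\;,\qquad\omega:=\tau[\chi(F)]\;.
\]
The matrix $X':=Q_TX+(\one-Q_T)W$ satisfies $\tau[(1-\sqrt{X'X'^\dag})^2]\le\eps_2$ by Mirsky's inequality. It differs from $X$ by a matrix of rank at most $c_Td$. By interlacing, the eigenvalue distribution functions of $X'X'^\dag$ and $F=XX^\dag$ differ by at most $c_T$. The function $\chi$ has total variation at most $2$, and
\[
b^2\chi(\lambda)\le\min\{(\lambda-1)^2,b^2\}\le(2+b)^2(\sqrt\lambda-1)^2\;.
\]
It follows that
\[
b^2\omega\le(2+b)^2\eps_2+2b^2c_T\le4\eps_2+O(\sigma^8)\;,\qquad\omega=O(\sigma^2)\;.
\]

Now use (c) at $z=1+ib$, where $\operatorname{Im}g=(1-\omega)/b$ and $|g|\le1/b$. Dividing the equation by $g$ and taking imaginary parts gives
\[
\tau\Big[\frac{\Lambda^2}{|1+g\Lambda|^2}\Big]=\frac1{|g|^2}-\frac b{\operatorname{Im}g}\le\frac{b^2\omega}{(1-\omega)^2}\le4\eps_2+O(\sigma^8)\;.
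\]
For $0\le\lambda\le\sigma^3$ we have $|1+g\lambda|\le1+\sigma$. Hence $\tau[\Lambda^2\one_{\Lambda\le\sigma^3}]\le4\eps_2+O(\sigma^7)$.

Consider the convex function
\[
H(\lambda):=\max_{0\le\theta\le\sigma^4}\theta(\lambda-\theta)\le\min\{\lambda^2/4,\ \sigma^4\lambda\}\;,\qquad\lambda\ge0\;.
\]
Using~\eqref{eq:tail} for the eigenvalues above $\sigma^3$, we arrive at
\begin{equation}\label{eq:cost2}
\tau[H(\Lambda)]\le\eps_2+O(\sigma^7)\;.
\end{equation}

\paragraph{Step 5: adding the two costs.}
Rotfel'd's inequality~\cite{Bhatia} states that $\Tr H(B+B')\ge\Tr H(B)+\Tr H(B')$ for $B,B'\ge0$, whenever $H$ is convex and $H(0)=0$. Since also $H\ge0$, it gives
\[
\tau[H(\Lambda)]\ge\sum_{l<T}\tau[H(\Lambda_{J_l})]\;.
\]
Let $\theta_l:=\min\{\sqrt{\Delta_l},\sigma^4\}$. We have $H(\lambda)\ge\theta_l(\lambda-\min(\lambda,\theta_l))$. So~\eqref{eq:small}, with $r=c_{l+1}$, yields
\[
\tau[H(\Lambda_{J_l})]\ge\theta_l\Delta_l-(1+\sigma)c_{l+1}\Delta_l-6\sigma^3e_{J_l}\;.
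\]
Summing over $l<T$ and inserting~\eqref{eq:cost1} and~\eqref{eq:cost2}, we find
\[
\sum_{l<T}\theta_l\Delta_l\le\eps_1+\eps_2+O(\sigma^7)\le(1+O(\sigma))\,\eps\;.
\]

In particular, the indices with $\theta_l=\sigma^4$ have total weight $\sum\Delta_l=O(\sigma^2)$. By~\eqref{eq:mass}, the remaining indices $l<T$ have total weight at least $1-O(\sigma)$, and there are at most $n$ of them. For these indices $\theta_l\Delta_l=\Delta_l^{3/2}$, so convexity gives
\[
(1+O(\sigma))\,\eps\ge\sum\Delta_l^{3/2}\ge\frac{1-O(\sigma)}{\sqrt n}\;.
\]
This is~\eqref{eq:goal}. \qed

\end{document}
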